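# Almost Sure Predefined-time Stabilization for Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic predefined-time stabilization bounds the expectation of the settling time. This paper asks when the settling time itself can be bounded with probability one, without gains that blow up at the deadline. The noise is assumed not to depend on the control. For linear Itô systems with any number of inputs and Wiener processes, and for their perturbations by a strict-feedback drift of linear growth, we give a necessary and sufficient condition for almost sure predefined-time stabilization. The noise matrices must be skew-symmetric in a common inner product, and a convexified Kalman recursion must end at zero. When the condition holds, a continuous time-invariant feedback meets any given deadline from all initial states. When it fails, every locally bounded feedback that is locally Lipschitz off the origin leaves the settling time unbounded from almost every initial state. We also treat high-order strict-feedback systems with a locally Lipschitz diffusion whose first component has an isolated zero at the origin. For these, no locally bounded feedback meets any deadline from any nonzero state.

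## 1 Introduction

Finite-time and fixed-time stability [1, 2] describe systems that reach their equilibrium exactly. Predefined-time stabilization [3] goes further: the designer names a time $\varsigma$, and a time-invariant feedback brings every trajectory to rest by then.

For Itô systems the settling time $T(x_0)$ is random [4]. Zhang and Xu [5] defined stochastic predefined-time stabilization by the requirement $\sup_{x_0}\mathcal ET(x_0)\le\varsigma$. They gave Lyapunov conditions and a backstepping design for high-order systems. Such a bound still allows individual trajectories to be late. The review [6] stresses this difference, and counts almost sure time guarantees, and the question of which deadlines a plant can meet, among the open problems of the subject.

Several results come close to this question. Barbu and Tubaro [7] meet a deadline with high probability by bounded feedback. Li and Krstic [8] obtain prescribed-time mean-square stabilization with gains that blow up at the terminal time. Lü and Wang [9], extending Goreac [10], characterize the null controllability of linear Itô systems by square-integrable controls, and their gains may also blow up. Bardi and Cesaroni [11] study almost sure asymptotic stabilization through Lyapunov functions whose level sets are tangent to the noise. For discrete-time switched systems, fixed-time stabilizability is characterized by a subspace recursion in [12]. None of these works determines when the expectation in [5] can be removed.

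This paper studies that problem for noise that does not depend on the control. It makes two contributions.

1. We find an obstruction for general nonlinear systems. Shortly before a deadline, the state must lie on orbits of the noise fields that stay close to the origin (Theorem 2.1). Consequently, if a high-order system of [5] has a locally Lipschitz diffusion whose first component has an isolated zero at the origin, then no locally bounded feedback gives a bounded settling time (Corollary 2.2). This covers all three examples in [5].

2. We solve the problem for linear systems, and for their perturbations by a strict-feedback drift of linear growth (Theorem 3.1). One condition on the matrices is equivalent both to almost sure predefined-time stabilizability and to null controllability by bounded controls. The condition involves a convex hull. Unlike the criteria of [9, 10], it cannot be written as a rank test (Example 4.1).

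The proofs use several known ideas. Treating the noise as an adversarial input goes back to the support theorem [13]. The design uses conjugate convex Lyapunov functions [14] and implicitly defined Lyapunov functions [15, 16]. Finite-time convergence is derived from rapid stabilization with controlled cost, as in [17]. Semialgebraic geometry is used to bound such a cost in [9], for quadratic Lyapunov functions.

Section 2 contains the definitions and the general obstruction. Section 3 proves the criterion and constructs the controller. Examples and conclusions follow in Sections 4 and 5, and the Appendix constructs the Lyapunov functions.

**Notation.** $D'$ is the transpose of $D$, and $|\cdot|$ and $\|\cdot\|$ are the Euclidean and operator norms. We write $\lceil a\rfloor^b=\operatorname{sign}(a)|a|^b$ and $\bar x_i=(x_1,\dots,x_i)'$. The symbols $\mathcal P$, $\mathcal E$ and $\mathcal L$ denote probability, expectation and the closed-loop generator. The support of the law of $x(t)$ is $\operatorname{supp}x(t)$. Smooth means $C^\infty$, and null subsets of $\mathbb R^n$ are Lebesgue null.

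## 2 Almost sure predefined-time stabilization

Consider
$$dx=f(x,u)\,dt+\sum_{j=1}^d g_j(x)\,dw_j,\qquad x(0)=x_0\in\mathbb R^n\setminus\{0\},\tag{1}$$
where $u\in\mathbb R^{n_u}$, $f$ is continuous, the $g_j$ are locally Lipschitz, $f(0,0)=0$ and $g_j(0)=0$. The standard Wiener process $w$ may be defined on any filtered probability space satisfying the usual conditions, so weak solutions are included.

Put $T(x_0)=\inf\{t:x(t)=0\}$, with $T(x_0)=\infty$ if the solution explodes first. After $T(x_0)$, the state and the control are kept at zero. The *deadline* of a solution is the deterministic number
$$\tau=\operatorname{ess\,sup}T(x_0)\in(0,\infty].$$
Thus $\tau=\infty$ means that $\mathcal P(T(x_0)>t)>0$ for every $t$.

**Definition 2.1.** A progressively measurable control is *admissible* if
$$|u(t)|\le\mu(t,x(t))\tag{2}$$
for some deterministic, locally bounded function $\mu$ on $[0,\infty)\times\mathbb R^n$. A locally bounded Borel feedback $u^*(t,x)$ is *regular* if $f(x,u^*(t,x))$ is Lipschitz in $x$ on compact subsets of $[0,\infty)\times(\mathbb R^n\setminus\{0\})$.

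**Remark 2.1.** Condition (2) allows discontinuities, memory and arbitrary growth in the state. It excludes singular gains such as $1/(\varsigma-t)$.

**Definition 2.2.** System (1) is *almost surely predefined-time stabilizable* if for every $\varsigma>0$ there is a continuous feedback $u^*(x)$, with $u^*(0)=0$, for which the closed loop has a unique weak solution from each initial state and:

- $T(x_0)\le\varsigma$ a.s. for every $x_0$;
- for every $\varepsilon>0$ there is $\delta>0$ such that $|x_0|<\delta$ implies $\sup_t|x(t)|\le\varepsilon$ a.s.

This is the deterministic definition, required to hold with probability one. The following sufficient condition combines the tangency condition of [11] with the usual integral condition.

**Lemma 2.1.** *Let $u^*(x)$ be continuous and regular, with $u^*(0)=0$. Suppose that $\sigma\in C^2(\mathbb R^n\setminus\{0\})$ tends to $-\infty$ as $x\to0$ and to $+\infty$ as $|x|\to\infty$, and that*
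$$\nabla\sigma(x)'g_j(x)=0\quad(1\le j\le d),\qquad \mathcal L\sigma(x)\le-\beta(\sigma(x))\tag{3}$$
*for $x\neq0$, where $\beta>0$ is continuous and $\int_{\mathbb R}ds/\beta(s)\le\varsigma$. Then $u^*$ has the properties in Definition 2.2.*

**Proof.** Itô's formula for $\sigma(x(t))$ has no martingale term. Hence $\frac{d}{dt}\sigma(x(t))\le-\beta(\sigma(x(t)))$ on every interval where $x\ne0$. This monotonicity excludes explosion and gives almost sure stability. It also prevents solutions from leaving the origin, so regularity gives uniqueness. Finally, $\int_{-\infty}^{\sigma(x(t))}ds/\beta(s)$ is at most $\varsigma$ and decreases at rate at least one until $T(x_0)$. ∎

We turn to necessary conditions. Call a compact set *noise-invariant* if, for each $j$, it is a union of trajectories of $\dot z=g_j(z)$ defined for all real times. Let $K_r$ be the largest noise-invariant subset of $\{|x|\le r\}$.

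**Lemma 2.2.** *Suppose that an admissible control has $\tau<\infty$. For every $r>0$ there is $t_0<\tau$ such that $|x(t)|\le r$ on $[t_0,\tau]$ a.s.*

**Proof.** Put $\varepsilon=\tau-t_0$. Let $\theta$ be the first time $t\ge t_0$ with $|x(t)|=r$, and let $H=\{\theta\le\tau\}$. Since $x(\tau)=0$, on $H$ there is a first time $\theta_1\in[\theta,\tau]$ with $|x(\theta_1)-x(\theta)|=r/2$. By (2), the coefficients are bounded on $[\theta,\theta_1]$ by a constant independent of $\varepsilon$. The Itô isometry gives
$$\tfrac14r^2\,\mathcal P(H)=\mathcal E\big[|x(\theta_1)-x(\theta)|^2I_H\big]\le c(\varepsilon^2+\varepsilon)\mathcal P(H).$$
So $\mathcal P(H)=0$ for small $\varepsilon$. A continuous path that avoids the sphere and ends at zero stays inside it. ∎

**Lemma 2.3.** *Suppose that $x$ and $u$ are bounded by a constant on $[t_0,\tau]$. Let $Z$ be the closure of*
$$\{(t,z):t_0\le t<\tau,\ z\in\operatorname{supp}x(t)\}.$$
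*Then every section $Z_t=\{z:(t,z)\in Z\}$ is noise-invariant.*

**Proof.** Modify $g_j$ outside a large ball so that it is globally Lipschitz, and let $\Phi^s$ be its flow. Fix $t<\tau$, $z\in\operatorname{supp}x(t)$ and $s\in\mathbb R$. For $0<h<\tau-t$, let $\mathcal P_h$ have density
$$\exp\Big(\frac sh\big(w_j(t+h)-w_j(t)\big)-\frac{s^2}{2h}\Big).$$
It is equivalent to $\mathcal P$ and agrees with $\mathcal P$ on $\mathcal F_t$. By Girsanov's theorem, for $v\in[t,t+h]$,
$$x(v)=x(t)+\frac sh\int_t^v g_j(x(r))\,dr+e(v),\qquad \mathcal E_h\sup_v|e(v)|^2\le ch.$$
Gronwall's inequality gives $\mathcal E_h|x(t+h)-\Phi^s(x(t))|^2\le c_sh$.

For any $\varepsilon>0$, the event $|x(t)-z|<\varepsilon$ has a positive probability that does not depend on $h$. So for small $h$, its intersection with $\{|x(t+h)-\Phi^s(x(t))|<\varepsilon\}$ has positive probability under $\mathcal P_h$, and hence under $\mathcal P$. It follows that $(t,\Phi^s(z))\in Z$. By continuity, $\Phi^s(Z_t)\subset Z_t$ for all $s$ and $t$. These orbits never meet the region where $g_j$ was modified. ∎

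**Lemma 2.4.** *Let the $g_j$ be smooth, let the feedback be regular, and let $Y$ be a Borel null set. The initial states for which $\tau<\infty$ and $x(t)\in Y$ a.s. on some interval $[t_0,\tau]$, $t_0<\tau$, form a null set.*

**Proof.** Multiply the closed-loop coefficients by a smooth function with compact support in $\mathbb R^n\setminus\{0\}$, equal to one on $1/l\le|x|\le l$. Let $b$ be the resulting drift and $x^l$ the solution.

The truncated equation without drift generates a flow $\xi_t$ of smooth diffeomorphisms [18, Ch. 4]. By the Itô–Wentzell formula, $x^l(t)=\xi_t(y(t))$, where
$$\dot y=(D\xi_t(y))^{-1}b(t,\xi_t(y)),\qquad y(0)=x_0.$$
For each sample path this is a Lipschitz differential equation. Thus $x_0\mapsto x^l(t)$ is a locally bi-Lipschitz homeomorphism, and the preimage of $Y$ is null. By Fubini's theorem, for almost every $x_0$ we have $\mathcal P(x^l(t)\in Y)=0$ for all $l$ and all rational $t$.

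For an initial state as in the statement, take a rational $t\in(t_0,\tau)$. The event $T(x_0)>t$ has positive probability, and on it $x^l(t)=x(t)\in Y$ for some $l$. So this initial state lies in the exceptional null set. ∎

**Theorem 2.1.** *For system (1), the following hold.*

*(i) If an admissible control has $\tau<\infty$, then for every $r>0$ there is $t_0<\tau$ such that $x(t)\in K_r$ on $[t_0,\tau]$ a.s. In particular, $K_r\ne\{0\}$.*

*(ii) If the $g_j$ are smooth and $K_r$ is null for some $r>0$, then every regular feedback has $\tau=\infty$ for almost every $x_0$.*

**Proof.** By Lemma 2.2 and (2), Lemma 2.3 applies on a final interval, where $x(t)\in Z_t\subset K_r$. Moreover, $x(t_0)\ne0$ with positive probability, because $t_0<\tau$. This proves (i). Lemma 2.4 with $Y=K_r$ gives (ii). ∎

**Corollary 2.1.** *Let the $g_j$ be smooth. If some $Dg_j(0)$ has an eigenvalue off the imaginary axis, then every regular feedback has $\tau=\infty$ for almost every $x_0$.*

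**Proof.** All complete trajectories of $\dot z=g_j(z)$ that stay in a small ball lie on a local centre manifold [19]. This is a $C^1$ manifold of dimension less than $n$, so $K_r$ is null for small $r$. ∎

The high-order systems of [5] have one Wiener process and the form
$$dx_i=\big(h_i\lceil x_{i+1}\rfloor^{q_i}+f_i(\bar x_i)\big)dt+g_i(\bar x_i)\,dw,\qquad 1\le i\le n,\quad x_{n+1}=u.\tag{4}$$
Here $h_i,q_i>0$, the $f_i$ are continuous, and $f_i(0)=g_i(0)=0$. In (4) the subscript of $g_i$ denotes a component.

**Corollary 2.2.** *Let the $g_i$ in (4) be locally Lipschitz. Suppose that, for some $k$, the origin is an isolated zero of $\bar g_k=(g_1,\dots,g_k)'$ in $\mathbb R^k$. Then $\tau=\infty$ for every $x_0\ne0$ and every admissible control.*

**Proof.** Choose $r$ so that $\bar g_k$ has no other zero of norm at most $r$. The projection $L_0$ of $K_r$ onto the first $k$ coordinates is compact and invariant for $\dot y=\bar g_k(y)$.

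Let $L_i$ be the subset of $L_{i-1}$ on which $y_i$ is largest. If $L_{i-1}$ is invariant, then $g_i=0$ on $L_i$, since $y_i$ is maximal there along a complete trajectory. The coordinates $y_1,\dots,y_{i-1}$ are constant on $L_{i-1}$, so uniqueness for the $i$th equation shows that $L_i$ is invariant. Hence the lexicographically largest point of $L_0$ is a zero of $\bar g_k$. The same holds for the smallest point, and therefore $L_0=\{0\}$.

If $\tau<\infty$, Theorem 2.1 gives $\bar x_k\equiv0$ on some $[t_0,\tau]$. If $k<n$, the $k$th equation of (4) then forces $x_{k+1}\equiv0$, and so on. Thus $x(t_0)=0$ a.s., which contradicts $t_0<\tau$. ∎

**Remark 2.2.** The examples of [5] have $g_1=x_1$, $g_1=x_1^2$ and $g_1=|x_1|\sin x_1$. Corollary 2.2 applies to each with $k=1$. For these systems, no locally bounded redesign can turn the bound in expectation into an almost sure bound.

## 3 Criterion and controller design in strict-feedback form

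We now consider
$$dx=\big(Ax+Bu+\varphi(x)\big)dt+\sum_{j=1}^dC_jx\,dw_j.\tag{5}$$
Let $G$ be the closed subgroup of $GL_n(\mathbb R)$ generated by the matrices $e^{sC_j'}$, $s\in\mathbb R$. Define the possibly empty convex sets
$$F(p)=\operatorname{conv}\{\gamma^{-1}A'\gamma p:\ \gamma\in G,\ B'\gamma p=0\}\tag{6}$$
and the subspaces
$$W_0=\mathbb R^n,\qquad W_{k+1}=\operatorname{span}\{p\in W_k:\ F(p)\cap W_k\ne\emptyset\}.\tag{7}$$
They decrease strictly until they become constant, so $W_{n+1}=W_n$. Since $F(\gamma p)=\gamma F(p)$, each $W_k$ is invariant under $G$, and hence under every $C_j'$. Let $\Pi_k$ be the orthogonal projection onto $W_k$.

**Assumption 3.1.** The function $\varphi$ is locally Lipschitz off the origin, and for some $\ell\ge0$,
$$|\Pi_k\varphi(x)|\le\ell\,|\Pi_kx|,\qquad x\in\mathbb R^n,\quad 0\le k\le n.\tag{8}$$

The criterion consists of two conditions.

- **(C1)** There is a symmetric $P>0$ with $PC_j+C_j'P=0$ for all $j$.
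- **(C2)** $W_n=\{0\}$.

**Remark 3.1.** Assumption 3.1 holds for every linear system, with $\varphi=0$. Without noise, $W_k=\ker[B,AB,\dots,A^{k-1}B]'$, so (C2) is Kalman's condition. For a noise-free chain of integrators, (8) is the familiar strict-feedback bound $|\varphi_i(x)|\le c|\bar x_i|$.

A change of state $x\mapsto Sx$ replaces $W_k$ by $(S')^{-1}W_k$. It preserves (C1) and (C2), and preserves (8) up to the value of $\ell$. **Whenever (C1) holds, we use coordinates with $P=I$.** The $C_j$ are then skew-symmetric, and $G$ is a compact group of orthogonal matrices.

Two standard facts are used in the Appendix.

**Lemma 3.1** (Łojasiewicz inequality [20, Cor. 2.6.7]). *Let $a,b$ be continuous semialgebraic functions on a compact semialgebraic set, with $a=0$ wherever $b=0$. Then $|a|^\nu\le c|b|$ for some integer $\nu\ge1$ and some $c>0$.*

**Lemma 3.2** ([21, Ch. 3, §4]). *Every compact subgroup of $GL_n(\mathbb R)$ is a real algebraic set.*

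The next lemma explains the recursion (7).

**Lemma 3.3.** *Let Assumption 3.1 hold, and suppose that (C1) or (C2) fails. There is a proper subspace $Y$ with the following property. If $x$ and $u$ are bounded by a constant on $[t_0,\tau]$ and $x(\tau)=0$ a.s., then $x(t)\in Y$ on $[t_0,\tau]$ a.s.*

**Proof.** Let $Z_t$ be as in Lemma 2.3.

Suppose first that (C1) fails. Let $Y$ consist of the vectors with bounded orbit under the group generated by the $e^{sC_j}$. Then $Z_t\subset Y$. If $Y=\mathbb R^n$, this group is bounded. Its closure is then a compact group and preserves an inner product, which gives (C1). Hence $Y$ is proper.

Now suppose that (C1) holds and $W_n\ne\{0\}$. The set
$$\Xi=\{p\in W_n:\ |p|=1,\ F(p)\cap W_n\ne\emptyset\}$$
is compact, symmetric and $G$-invariant. It spans $W_n$, because $W_{n+1}=W_n$. Thus $\chi(z)=\max_{p\in\Xi}p'z$ is a $G$-invariant seminorm, and $|\Pi_nz|\le c_0\chi(z)$ for some $c_0$. We show that $M(t)=\max_{Z_t}\chi$ vanishes, so that $Y=W_n^\perp$ will do.

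Fix $t<\tau$, and choose $z\in Z_t$ and $p\in\Xi$ with $p'z=M(t)$. Take $q\in F(p)\cap W_n$. Then $q'z\ge-\|A\|c_0M(t)$. By (6), $q'z$ is a convex combination of numbers $(\gamma p)'A(\gamma z)$ with $B'\gamma p=0$, so one of these satisfies the same lower bound. The set $Z_t$ is $G$-invariant by Lemma 2.3. Replacing $(p,z)$ by $(\gamma p,\gamma z)$, we may therefore assume
$$p'z=M(t),\qquad B'p=0,\qquad p'Az\ge-\|A\|c_0M(t).$$
By (8), for all $x$ and $u$,
$$p'\big(Ax+Bu+\varphi(x)\big)\ge-(\|A\|+\ell)\big(c_0M(t)+|x-z|\big).\tag{9}$$

Choose $(t_i,z_i)\to(t,z)$ with $z_i\in\operatorname{supp}x(t_i)$. The events $H_i=\{|x(t_i)-z_i|<1/i\}$ have positive probability. Since the coefficients are bounded,
$$\mathcal E\big[|x(s)-x(t_i)|\,\big|\,H_i\big]\le c\sqrt{s-t_i}.$$
Let $0<h\le\tau-t$. Compute $\mathcal E[p'x(t+h)\mid H_i]$ from (5), use (9), and let $i\to\infty$. This gives
$$\operatorname{ess\,sup}\chi(x(t+h))\ge(1-c_1h)M(t)-c_2h^{3/2},\tag{10}$$
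with $c_1,c_2$ independent of $t$ and $h$.

The left side is at most $M(t+h)$ if $t+h<\tau$, and is zero if $t+h=\tau$. Applying (10) $l$ times with $h=(\tau-t)/l$, for large $l$, yields
$$0\ge(1-c_1h)^lM(t)-c_2lh^{3/2}.$$
Letting $l\to\infty$ gives $M(t)=0$. ∎

We can now state the main result.

**Theorem 3.1.** *Under Assumption 3.1, the following statements about system (5) are equivalent.*

*(a) The system is almost surely predefined-time stabilizable.*

*(b) For some regular feedback, the set of initial states with $\tau<\infty$ is not null.*

*(c) The initial states from which some control bounded by a constant achieves $\tau<\infty$ span $\mathbb R^n$.*

*(d) Conditions (C1) and (C2) hold.*

*In this case the feedback in (a) can be chosen smooth off the origin, dependent on $\varphi$ only through $\ell$, and such that*
$$|u^*(x)|\le c_\varsigma\,|x|\,\big(1+\big|\ln|x|\big|\big)^{N_0},\tag{11}$$
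*where $N_0$ does not depend on $\varsigma$.*

**Proof.**

**Step 1: Necessity.** Under (a), solutions starting near the origin are bounded by a constant, and so are their controls. Thus (a) implies (c).

Suppose that (d) fails, and take $Y$ from Lemma 3.3. By Lemma 2.2, any solution with an admissible control and $\tau<\infty$ lies in $Y$ on a final interval. Lemma 2.4 then shows that (b) fails.

Next let a bounded control have $\tau<\infty$. The coefficients grow linearly, so the stochastic integrals are martingales and
$$x(s)=-\mathcal E\Big[\int_s^\tau\big(Ax+Bu+\varphi(x)\big)dr\,\Big|\,\mathcal F_s\Big].$$
For $H\in\mathcal F_t$ of positive probability, the function $a(s)=\mathcal E[|x(s)|\mid H]$ therefore satisfies $a(s)\le c\int_s^\tau(1+a(r))\,dr$ on $[t,\tau]$. Gronwall's inequality bounds $a(t)$ independently of $H$ and $t$. So the state is bounded by a constant on $[0,\tau]$, and Lemma 3.3 gives $x_0\in Y$. Hence (c) fails.

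It remains to assume (d) and construct a feedback satisfying Lemma 2.1 and (11). This will prove both (a) and (b).

**Step 2: Reduction to a compact family of matrices.** Put $\ell_1=n\ell+\frac12\sum_j\|C_j\|^2$ and
$$\mathcal A=\{A+\Delta:\ \|\Delta\|\le\ell_1,\ \Delta'W_k\subset W_k\text{ for all }k\}.$$
For $x\neq0$, let
$$\Delta_x=\sum_{k=0}^{n-1}\frac{(\Pi_k-\Pi_{k+1})\varphi(x)\,(\Pi_kx)'}{|\Pi_kx|^2}-\frac12\sum_jC_j^2,$$
omitting the terms with $\Pi_kx=0$. By (8), $\|\Delta_x\|\le\ell_1$. The transpose of the $k$th term vanishes on $W_{k+1}$ and has range in $W_k$, so it preserves every $W_i$. Hence $A_x=A+\Delta_x$ belongs to $\mathcal A$. Since $\Pi_n=0$,
$$Ax+\varphi(x)-\frac12\sum_jC_j^2x=A_xx.\tag{12}$$

Proposition 6.2 in the Appendix provides an integer $N\ge1$ and, for each $\lambda\ge2$, a function $\psi_\lambda$. This function is $G$-invariant, positively homogeneous of degree two and smooth off the origin. For $p\ne0$ and $\tilde A\in\mathcal A$, it satisfies
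$$I\le\nabla^2\psi_\lambda(p)\le\lambda^NI,\qquad \nabla\psi_\lambda(p)'\tilde A'p\le-\lambda\psi_\lambda(p)+\lambda^N|p|\,|B'p|.\tag{13}$$
The second inequality is affine in $\psi_\lambda$, which allows us to combine different rates.

**Step 3: Combining the rates.** Let $\Lambda\ge2$ be a design parameter. Constants in Steps 3 and 4 are independent of $\Lambda$ unless indicated. Put
$$\omega(s)=\Lambda\cosh s,\qquad \lambda_i=\omega(i)^2\quad(i\in\mathbb Z).$$
Then $\omega(s)^2/8\le\lambda_i\le8\omega(s)^2$ for $|s-i|\le1$. Take a smooth $\rho:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Define
$$Q(s,p)=\sum_{i\in\mathbb Z}\rho(s-i)^{2N}\psi_{\lambda_i}(p).$$
At most two weights are nonzero, and one of them equals one. Therefore
$$I\le\nabla_p^2Q\le c_3\omega^{2N}I,\qquad c_3=2\cdot8^N.$$
Also $\psi_{\lambda_i}\le\lambda_i^N|p|^2/2\le\lambda_i^NQ$. Writing $\rho_i=\rho(s-i)$, we get
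$$\rho_i^{2N-1}\psi_{\lambda_i}=(\rho_i^{2N}\psi_{\lambda_i})^{1-\frac1{2N}}\,\psi_{\lambda_i}^{\frac1{2N}}\le\lambda_i^{1/2}Q.$$
It follows that $|\partial_sQ|\le c_4\omega Q$ for some $c_4>0$.

Set $\phi(s)=c_4\Lambda\sinh s$ and $\Psi=e^{2\phi}Q$. Then
$$c_4\omega\Psi\le\partial_s\Psi\le3c_4\omega\Psi,\tag{14}$$
and (13) gives, for every $\tilde A\in\mathcal A$,
$$(\nabla_p\Psi)'\tilde A'p\le-\tfrac18\omega^2\Psi+c_3\omega^{2N}e^{2\phi}|p|\,|B'p|.\tag{15}$$

**Step 4: The controller.** Let $V(s,x)=\max_p\{p'x-\Psi(s,p)\}$. By strong convexity, $V$ is smooth for $x\ne0$, and it is $G$-invariant. The maximizer $p=\nabla_xV$ satisfies $x=\nabla_p\Psi(s,p)$. Euler's identity gives $V(s,x)=\Psi(s,p)$, and moreover $\partial_sV=-\partial_s\Psi$.

By (14), $\partial_s\ln V\le-c_4\Lambda$. Hence the equation
$$V(\sigma(x),x)=\tfrac12$$
defines a smooth $G$-invariant function $\sigma$ on $\mathbb R^n\setminus\{0\}$.

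From now on, all quantities are evaluated at $s=\sigma(x)$. The bounds on $\nabla_p^2Q$ and implicit differentiation give
$$|p|\le e^{-\phi},\qquad e^{\phi}\le|x|\le\sqrt{c_3}\,\omega^Ne^{\phi},\qquad \nabla\sigma=\frac{p}{\partial_s\Psi}.\tag{16}$$
The function $\omega^Ne^\phi$ is bounded on every half-line $(-\infty,s]$. So $\sigma\to-\infty$ as $x\to0$, and $\sigma\to+\infty$ as $|x|\to\infty$.

Invariance gives $\nabla\sigma'C_jx=0$. Differentiating this identity along $C_jx$ gives
$$(C_jx)'\nabla^2\sigma\,C_jx=-\nabla\sigma'C_j^2x.$$
By (12), it follows that $\mathcal L\sigma=\nabla\sigma'(A_xx+Bu)$.

Put $\alpha=c_3\omega^{2N}e^\phi$ and choose
$$u^*(x)=-\frac{8\alpha^2}{\omega^2}B'p,\qquad u^*(0)=0.\tag{17}$$
By (15), (16) and Young's inequality,
$$p'(A_xx+Bu^*)\le-\frac{\omega^2}{16}+\alpha|B'p|-\frac{8\alpha^2}{\omega^2}|B'p|^2\le-\frac{\omega^2}{32}.$$
Since $0<\partial_s\Psi\le\frac32c_4\omega$, we obtain
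$$\mathcal L\sigma\le-\frac{\Lambda}{48c_4}\cosh\sigma.$$

By (16), $|u^*|\le c\,\omega^{4N-2}|x|$. Moreover, $\omega\le\Lambda+|\phi|/c_4$ and $|\phi|\le|\ln|x||+N\ln\omega+c$. Hence $\omega\le c_\Lambda(1+|\ln|x||)$. This proves (11) and the continuity of $u^*$ at the origin.

Finally, $\int_{\mathbb R}ds/\cosh s=\pi$. Lemma 2.1 therefore applies as soon as $\Lambda\ge48\pi c_4/\varsigma$. ∎

**Remark 3.2.** Statement (b) assumes no stability, and its deadline may depend on $x_0$. For system (5), even this weak property implies that every deadline can be met globally.

For linear systems with one input, the obstruction holds at every nonzero initial state and for all admissible controls.

**Corollary 3.1.** *Let $n_u=1$ and $\varphi=0$, and let $(A,B)$ be controllable. If some $C_j\ne0$, then $\tau=\infty$ for every $x_0\ne0$ and every admissible control.*

**Proof.** Taking $\gamma=I$ in (6) shows by induction that $W_k\supset\ker[B,\dots,A^{k-1}B]'$. Thus $\dim W_k\ge n-k$. If (d) held, the dimensions would decrease strictly, so the $W_k$ would form a complete flag. Each $C_j'$ would be both triangular and skew-symmetric in an orthonormal basis, and hence zero. So (d) fails.

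Suppose that $\tau<\infty$. Lemmas 2.2 and 3.3 give $a\ne0$ with $a'x(t)=0$ on some $[t_0,\tau]$. Choose $H\in\mathcal F_{t_0}$ so that $y(t)=\mathcal E[x(t)I_H]$ is nonzero at $t_0$. Then $\dot y=Ay+Bv$ with $v=\mathcal E[uI_H]$, and $a'y\equiv0$.

Let $l$ be the least integer with $a'A^lB\ne0$. Repeated differentiation gives $v=-a'A^{l+1}y/(a'A^lB)$ almost everywhere. So $y$ solves a homogeneous linear equation, which contradicts $y(\tau)=0$. ∎

## 4 Examples

**Example 4.1 (the criterion is not a rank test).** Identify $\mathbb C$ with $\mathbb R^2$. For $y,z,u\in\mathbb C$ and real $a,b$, consider
$$dy=(az+b\bar z+\varphi_1(y))\,dt+iy\,dw,\qquad dz=(u+\varphi_2(y,z))\,dt+iz\,dw,$$
where the bar denotes conjugation and $\varphi_1,\varphi_2$ are globally Lipschitz and vanish at zero.

Condition (C1) holds, and $G$ rotates both coordinates by the same angle. We find $W_1=\{(\xi,0):\xi\in\mathbb C\}$ and
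$$F(\xi,0)=\{(0,\,a\xi+b\zeta\bar\xi):\ |\zeta|\le1\}.$$
Thus $W_2=\{0\}$ if $|a|>|b|$, and $W_2=W_1$ otherwise. Assumption 3.1 holds in both cases. By Theorem 3.1, the system is almost surely predefined-time stabilizable exactly when $|a|>|b|$.

By comparison, the linear part passes the square-integrable null controllability test of [9] whenever $|a|\ne|b|$. A matrix with entries polynomial in $(a,b)$ has constant rank on an open dense set. No finite list of such ranks can separate the two open regions $|a|>|b|$ and $|a|<|b|$.

**Example 4.2 (regularity is needed in (b)).** Consider
$$dx_1=u_1\,dt,\qquad dx_2=u_2\,dt+x_1\,dw,\qquad u_i=-\frac{2\pi}{\varsigma}\big(\lceil x_i\rfloor^{1/2}+\lceil x_i\rfloor^{3/2}\big).$$
Here $x_1$ vanishes by time $\varsigma/2$. The noise then stops, and $x_2$ vanishes by time $\varsigma$. Yet (C1) fails. This feedback is not Lipschitz along the axes, and the Gaussian term in $x_2$ rules out almost sure stability.

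**Example 4.3 (higher-order noise terms matter).** On $\mathbb C$, consider
$$dz=u\,dt+(i+\varepsilon|z|^{2l})z\,dw,$$
where $l$ is a positive integer. For $\varepsilon=0$, Theorem 3.1 gives almost sure predefined-time stabilizability. For $\varepsilon\ne0$, the derivative of $|z|$ along the noise field is nonzero off the origin, so $K_r=\{0\}$. By Theorem 2.1, no admissible control has a finite deadline. Thus, for nonlinear noise, no criterion can depend only on a fixed finite number of Taylor coefficients at the origin.

## 5 Conclusion

For linear Itô systems with control-independent noise, and for their strict-feedback perturbations of linear growth, conditions (C1) and (C2) characterize almost sure predefined-time stabilizability. For the nonlinear systems and feedback classes of Corollaries 2.1 and 2.2, almost sure stabilization by a deadline is impossible, so the expectation in the formulation of [5] cannot be removed. Control-dependent noise is not treated here. Nor do we classify the multi-input systems that meet a deadline only through non-regular feedback without almost sure stability, as in Example 4.2.

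## 6 Appendix

Assume (C1) and (C2), with $P=I$. Call a quantity depending on $\lambda\ge2$ *tame* if it is bounded by a power of $\lambda$ whose exponent is independent of $\lambda$. With $\mathcal A$ as in Step 2, put
$$\tilde F(p)=\operatorname{conv}\{\gamma^{-1}\tilde A'\gamma p:\ \tilde A\in\mathcal A,\ \gamma\in G,\ B'\gamma p=0\},$$
$$\Gamma_k=\{(p,q)\in W_k\times W_k:\ |p|=1,\ q\in\tilde F(p)\}.$$
The sets $\Gamma_k$ are compact and semialgebraic, by Lemma 3.2 and the theorems of Carathéodory and Tarski–Seidenberg. For $p\in W_k$ we have $\tilde F(p)\subset F(p)+W_k$. Therefore (7) gives
$$(p,q)\in\Gamma_k\ \Longrightarrow\ p\in W_{k+1}.\tag{18}$$

**Proposition 6.1.** *Let $W_k\ne\{0\}$. For every $\lambda\ge2$ there is a $C^1$ function $\psi$ on $W_k$, positively homogeneous of degree two, such that $\psi-\frac12|\cdot|^2$ is convex, $\nabla\psi$ has a tame Lipschitz constant, and*
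$$\nabla\psi(p)'q\le-\lambda\psi(p)\qquad\text{on }\Gamma_k.\tag{19}$$

**Proposition 6.2.** *There is an integer $N\ge1$ such that, for every $\lambda\ge2$, some $G$-invariant function $\psi_\lambda$, positively homogeneous of degree two and smooth off the origin, satisfies (13).*

**Proof of Proposition 6.1.** We use downward induction on $k$. If $W_{k+1}=\{0\}$, then $\Gamma_k$ is empty by (18), and $\psi=\frac12|\cdot|^2$ works. By (C2), this starts the induction.

Otherwise write $W_k=W\oplus E$ orthogonally, with $W=W_{k+1}$. Let $\Pi_E$ be the projection onto $E$, and let $S$ be the unit sphere of $W$. Let $\psi_0$ be the function on $W$ given by the induction hypothesis at rate $2\lambda$. We extend $\psi_0$ to $W_k$ with a suitable derivative $\kappa$ in the directions of $E$.

*Choice of $\kappa$.* For $p\in S$ and $q\in W_k$ with $|q|\le\|A\|+\ell_1$, put
$$a(p,q)=\nabla\psi_0(p)'q+\lambda\psi_0(p),\qquad D(p,q)=\min\{1,\operatorname{dist}((p,q),\Gamma_{k+1})\},$$
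with $D=1$ if $\Gamma_{k+1}$ is empty. Since $\psi_0\ge\frac12$ on $S$, we have $a\le-1$ on $\Gamma_{k+1}$. Choose a tame $L$ that bounds both $|a|+1$ and the Lipschitz constant of $a$. Then
$$a\le-1+LD.\tag{20}$$

For $p\in S$ and $0\le\delta\le1$, define
$$F^\delta(p)=\operatorname{conv}\{q:\ (\tilde p,q)\in\Gamma_k\text{ for some }\tilde p\text{ with }|\tilde p-p|\le\delta\}.$$
The triples $(p,q,\delta)$ with $q\in F^\delta(p)$ form a compact semialgebraic set, which does not depend on $\lambda$. Since $\tilde F(p)$ is convex, $F^0(p)=\tilde F(p)\cap W_k$. Hence on this set, $\delta+|\Pi_Eq|=0$ implies $(p,q)\in\Gamma_{k+1}$. Lemma 3.1 gives
$$D^\nu\le c\,(\delta+|\Pi_Eq|),$$
with $c$ and $\nu$ independent of $\lambda$.

Separating the cases $D\le1/(4L)$ and $D>1/(4L)$ shows that $LD\le\frac14+L(4L)^{\nu-1}D^\nu$. So by (20) there is a tame $L_1$ such that
$$a(p,q)\le-\tfrac34+L_1(\delta+|\Pi_Eq|),\qquad q\in F^\delta(p).$$
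Fix $\delta=1/(4L+4L_1)$. The function $a$ is affine in $q$. When $F^\delta(p)$ is nonempty, the minimax theorem therefore gives
$$\min_{\kappa\in E,\,|\kappa|\le L_1}\ \max_{q\in F^\delta(p)}\big(a(p,q)+\kappa'q\big)=\max_{q\in F^\delta(p)}\big(a(p,q)-L_1|\Pi_Eq|\big)\le-\tfrac12.$$
Let $\kappa_p$ be a minimizer, and put $\kappa_p=0$ when $F^\delta(p)$ is empty.

Fix a smooth $\zeta:\mathbb R^n\to[0,1]$, supported in the unit ball and equal to one on the ball of radius $\frac12$. Take a maximal $\delta/2$-separated subset $\{p_i\}$ of $S$, and put
$$\kappa(p)=\frac{\sum_i\zeta((p-p_i)/\delta)\,\kappa_{p_i}}{\sum_i\zeta((p-p_i)/\delta)},\qquad p\in S.$$
The denominator is at least one, so $\kappa$ is smooth and has a tame $C^2$ norm. If $(p,q)\in\Gamma_k$ and $|p-p_i|\le\delta$, then $q\in F^\delta(p_i)$. Consequently
$$a(p,q)+\kappa(p)'q\le-\tfrac12+L\delta<0\qquad\text{on }\Gamma_k.\tag{21}$$

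*Convex extension.* Extend $\kappa$ to $W$ by positive homogeneity of degree one. For $p\in W\setminus\{0\}$, $e\in E$ and $\eta>0$, put
$$b(p,e)=\zeta\Big(\frac{e}{\eta|p|}\Big)\kappa(p)'e,\qquad b(0,e)=0.$$
This function is positively homogeneous of degree two and smooth off the origin. It equals $\eta\,b_1(p,e/\eta)$, where $b_1$ is the same function with $\eta=1$. Its Hessian blocks therefore satisfy
$$\|b_{pp}\|\le L_2\eta,\qquad\|b_{pe}\|\le L_2,\qquad\|b_{ee}\|\le L_2/\eta,$$
with a tame $L_2\ge1$ independent of $\eta$.

Take $\eta=1/(4L_2)$ and $K=4L_2^2+1$. In a direction $(\xi,v)\in W\times E$, the Hessian of $\frac12|p|^2+b+K|e|^2$ is at least
$$\tfrac34|\xi|^2-2L_2|\xi||v|+(2K-4L_2^2)|v|^2\ge\tfrac12(|\xi|^2+|v|^2).$$
Since $\psi_0-\frac12|\cdot|^2$ is convex, the function
$$\psi(p+e)=2\big(\psi_0(p)+b(p,e)+K|e|^2\big)$$
has the required convexity, and its gradient has a tame Lipschitz constant. On $S$ we have $\psi=2\psi_0$ and $\nabla\psi=2(\nabla\psi_0+\kappa)$. Hence (18) and (21) give (19). ∎

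**Proof of Proposition 6.2.** Take $\psi$ from Proposition 6.1 with $k=0$ and rate $2\lambda$. Then $\nabla\psi(p)'q+\lambda\psi(p)\le-1$ on $\Gamma_0$.

Because $\nabla\psi$ has a tame Lipschitz constant, there is $\varepsilon\le\frac12$, with $1/\varepsilon$ tame, such that $p\mapsto\psi(Up)$ satisfies (19) at rate $\lambda$ whenever $\|U-I\|\le\varepsilon$. The set $\Gamma_0$ is invariant under $(p,q)\mapsto(\gamma p,\gamma q)$. So $p\mapsto\psi(U\gamma p)$ also satisfies (19) for every $\gamma\in G$.

Let $\varrho$ be a smooth probability density on matrices, supported in $\|U-I\|\le\varepsilon$. With $d\gamma$ the normalized Haar measure, define
$$\psi_\lambda(p)=4\int_G\int\psi(U\gamma p)\,\varrho(U)\,dU\,d\gamma.$$
This function is $G$-invariant, is positively homogeneous of degree two, and satisfies (19).

To see that it is smooth off the origin, write $p=J(p)p_0$ near $p_0\ne0$, with $J$ smooth and invertible. In $\int\psi(Up)\varrho(U)\,dU$, the substitution $\tilde U=UJ(p)$ moves all dependence on $p$ into the smooth density. Averaging over $G$ preserves smoothness. The Hessian of $\psi_\lambda$ is at least $4(1-\varepsilon)^2I\ge I$ and has a tame upper bound.

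Finally, fix $\tilde A\in\mathcal A$ and put $h(p)=\nabla\psi_\lambda(p)'\tilde A'p+\lambda\psi_\lambda(p)$. By (19) and homogeneity, $h\le0$ on $\ker B'$. On the ball of radius $r$, the function $h$ has Lipschitz constant $L_3r$, with $L_3$ tame and independent of $\tilde A$. The orthogonal projection $p_0$ of $p$ onto $\ker B'$ satisfies $|p_0|\le|p|$ and $|p-p_0|\le c|B'p|$. Hence $h(p)\le cL_3|p|\,|B'p|$. Taking $N$ large enough gives (13). ∎
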